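\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{\overline{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\Plant}{\mathrm{Plant}}
\newcommand{\Read}{\mathrm{Read}}

\title{On the Price of Robustness in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how much malicious errors add to the communication cost of PAC learning when the positive and negative examples are stored on two machines. Suppose the target is one unknown variable out of $p$. Without errors, no communication is needed. With any constant error rate and polynomially many examples, we show that $p^{1/2\pm o(1)}$ bits are necessary and sufficient. The lower bound allows unlimited interaction. It holds even if the machines only have to label a single test point, known to both, with a constant advantage over guessing. It applies to every hypothesis class, with $p$ replaced by the dual VC-dimension. A polynomial lower bound persists even with $2^{p^{0.3}}$ examples.
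\end{abstract}

\section{Introduction}
Large training sets are often spread over several machines, and they often contain corrupted examples. Feng \cite{feng} asked how these two difficulties interact. His motivating case has the positive examples on one machine and the negative examples on another, each corrupted at rate $\lambda$ in the malicious error model \cite{valiant,kl}. His thesis is that tolerating such errors costs additional communication and memory.

The lower bounds stated in \cite{feng} scale as $d/(1-\lambda)$, where $d$ is the VC-dimension. Since $\lambda<1/2$, outliers change these bounds by less than a factor of two. This leaves the main question open. Can a small fraction of outliers make a cheap learning problem expensive? Bounds of order $d$ also charge only for transmitting a hypothesis. Does any cost remain if the machines keep their data and simply confer whenever a point has to be classified?

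In this work we answer both questions positively. We also determine the exponent of the cost for the most basic class.

\subsection{Our Contributions}
Our main result is a lower bound for \emph{robust prediction}, the task of labeling one test point. For every class of dual VC-dimension at least $p$, and every polynomial sample size, this task requires $\sqrt{\lambda p}\cdot p^{-o(1)}$ bits (Theorem~\ref{thm:main}). Single variables, conjunctions and parities on $p$ bits need no communication when $\lambda=0$. For these classes the whole cost is therefore caused by the outliers. For single variables it is exponential in the VC-dimension.

The difficulty is that the machines have far more examples than learning requires, and they both see the test point. With $O(2^p)$ examples they could just compare how often each has seen that point. We show that the trade-off between data and communication really is logarithmic: $m$ examples and $C$ bits must satisfy $(C+1)\log(2m)=\Omega(p^{1/3})$ (Theorem~\ref{thm:exp}).

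Finally, we give a protocol for single variables with $\sqrt p\,(\log p)^{O(1)}$ bits that produces an entire hypothesis (Theorem~\ref{thm:upper}). So the exponent $1/2$ is optimal, and for this class one robust prediction costs essentially as much as robust learning.

\subsection{Related Works}
Distributed PAC learning was developed in \cite{balcan,daume}. Strong lower bounds for noisy data appear in \cite{klmy,fmm}. They require an error close to that of the best hypothesis, and they become constant at constant excess error. The bounds for halfspaces in \cite{bkms} concern finding a consistent hypothesis. For single variables at constant error, with an unrestricted output hypothesis, the best published lower bound we know is $\Omega(d)=\Omega(\log p)$ \cite{balcan,feng}. It does not apply to prediction. The optimal error under malicious noise, without communication constraints, is studied in \cite{kl,blanc}.

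The closest model to ours is that of Goldberg \cite{goldberg}, in which two learners each see one class and their scores are compared at the test point. Long, Servedio and Simon \cite{lss} separate generative from discriminative learning on a specially constructed problem. We allow arbitrary interaction, and we separate clean from corrupted data.

Lower bounds for distributed estimation through data processing \cite{bgmnw} or Fisher information \cite{bho} weaken linearly with the local sample size $m$. Our main lemma gives a family of distributions for which the Fisher information of a $C$-bit transcript is only $(C+2)^2(mp)^{o(1)}$.

Several ingredients are borrowed. We use the Hellinger argument of \cite{bjks} and the polynomial method \cite{ns,razborov}. Trees on which two parties rarely disagree appear, for another purpose, in \cite{gkr}. Our protocol adapts the matrix-power filter of \cite{dkpp} and coordinate estimation from sketches \cite{ccf}.

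\section{Problem Setup and Preliminaries}
\paragraph{Robust PAC Learning}
Let $\mathcal H$ be a class of $\pm1$-valued functions. An instance consists of a target $c\in\mathcal H$ and distributions $D^+,D^-$ on $c^{-1}(+1)$ and $c^{-1}(-1)$. Each call to the oracle $\textsc{Pos}^\lambda$ returns a draw from $D^+$ with probability $1-\lambda$. Otherwise it returns a point chosen by an adversary. The oracle $\textsc{Neg}^\lambda$ is defined likewise.

\paragraph{Distributed Robust Prediction}
Machine $M_+$ makes $m$ calls to $\textsc{Pos}^\lambda$, and machine $M_-$ makes $m$ calls to $\textsc{Neg}^\lambda$. A uniform label $y$ is drawn, and a test point $x\sim D^y$ is shown to both. They exchange at most $C$ bits, using shared randomness and any number of rounds. One of them then announces a label. The protocol has \emph{advantage} $\gamma$ if, for every instance and adversary, it announces $y$ with probability at least $1/2+\gamma$. Computation is unrestricted.

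A distributed learner with error $\epsilon$ and failure probability $\delta$ gives a predictor with advantage $1/2-\epsilon-\delta$ at the same cost. Our lower bounds therefore also hold for learning.

\paragraph{Dual VC-Dimension}
The class $\mathcal H$ has dual VC-dimension at least $p$ if $x\mapsto(h_1(x),\dots,h_p(x))$ is onto $\{\pm1\}^p$ for some $h_1,\dots,h_p\in\mathcal H$. The basic example is the class of \emph{single variables}
\[
\mathcal V_p=\{x\mapsto x_j:1\le j\le p\}\quad\text{on }\{\pm1\}^p,
\]
whose VC-dimension is $\lfloor\log_2p\rfloor$. Fixing one preimage of each sign pattern embeds $\mathcal V_p$ in any class of dual VC-dimension at least $p$. It thus suffices to prove lower bounds for $\mathcal V_p$. Throughout, $p\ge3$, and $|\cdot|$ denotes the Euclidean norm of a vector.

\section{Main Results on Distributed Robust Prediction}
We state the results and explain the ideas here. The proofs are in the appendix.

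\subsection{Lower Bound for Polynomially Many Examples}
In the hard instance each class is a mixture over the leaves of a tree. The center of a leaf is a root vector plus Gaussian increments along its path. The two classes share almost all increments. Their root vectors differ in a single coordinate, which is the target.

If the roots were equal, the two mixtures would be close in total variation, and prediction would be impossible. So a successful protocol must be sensitive to the roots. Averaging many examples does not isolate the root, because it also picks up the unshared increments. Avoiding those increments requires finding out where they are, which costs communication. Roughly, $C$ bits can certify $C$ nodes and then transmit $C$ measurements of variance $1/C$. This suggests a total Fisher information of about $C^2$, spread over $p$ coordinates. Lemma~\ref{lem:score} yields such a bound for all protocols.

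\begin{theorem}[Communication Lower Bound for Robust Prediction]\label{thm:main}
For every $\gamma\in(0,1/2)$ there is a constant $c_\gamma$ with the following property. Let $\mathcal H$ have dual VC-dimension at least $p$, and let $0<\lambda<1/2$. Every prediction protocol for $\mathcal H$ with advantage $\gamma$, $m$ examples per machine and $C$ bits satisfies
\[
C+2\ \ge\ \sqrt{\lambda p}\,\exp\Big(-c_\gamma\sqrt{\ln(mp)\,\ln\ln(mp)}\Big).
\]
This holds even if the corrupted examples are independent draws from fixed distributions.
\end{theorem}

When $\lambda=0$, machine $M_+$ learns a single variable or a conjunction on its own from $O(p/\epsilon)$ examples, by keeping the literals that all its examples satisfy. It learns a parity by taking the span of its examples. All three classes contain $\mathcal V_p$, so we obtain the following separation.

\begin{corollary}[The Price of Robustness]
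Fix the advantage and a sufficiently large polynomial sample size. Single variables, conjunctions and parities on $p$ bits need no communication when $\lambda=0$. They need $p^{1/2-o(1)}$ bits for every constant $\lambda>0$, and $p^{\Omega(1)}$ bits whenever $\lambda\ge p^{-1+\Omega(1)}$.
\end{corollary}

\subsection{Lower Bound for Subexponentially Many Examples}
Some limit on $m$ is necessary. With $O(2^p)$ examples the machines can estimate both distributions and compare their counts of $x$. Comparing two $n$-bit integers takes only $O(\log n)$ bits with constant error \cite{nisan}. Theorem~\ref{thm:main} becomes vacuous much earlier, at quasi-polynomial $m$. A spectral analysis of the same instance covers a far wider range.

\begin{theorem}[Trade-off between Examples and Communication]\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, there is a constant $c_{\gamma,\lambda}>0$ such that
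\[
(C+1)\log(2m)\ \ge\ c_{\gamma,\lambda}\,p^{1/3}.
\]
\end{theorem}

For example, suppose each machine assigns a real score to $x$ and the larger score wins. Given $x$ and the random coins, each score takes at most $2^{mp}$ values. The scores can thus be replaced by their ranks and compared with $O(\log(mp))$ bits. Hence any such classifier needs $2^{\Omega(p^{1/6})}$ examples to learn a single variable robustly.

\subsection{A Communication-Efficient Protocol: Sketched Filtering}
Let $P$ and $Q$ be the empirical distributions of $M_+$ and $M_-$. Algorithm~\ref{alg} works in a random projection of dimension about $\sqrt p$. It discards a region of small $P$-mass, so that the second moments of what remains of $Q$ are controlled by those of $P$. Then $M_+$ can recover every coordinate of the remaining mean from a short sketch.

\begin{algorithm}[h]
\caption{Sketched Filtering}\label{alg}
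\begin{algorithmic}
\STATE \textbf{Parameters:} $\xi\in(0,1)$, $\kappa=\lceil\sqrt p\log^2p\rceil$, $q=\lceil\log_2p\rceil$, $R=2q(2q+1)$.
\STATE \textbf{Initialization:} Collect $m=p$ examples each. Then draw shared $\kappa\times p$ matrices $G,G'$ with independent uniform entries $\pm1/\sqrt\kappa$. Set $U=\{\pm1\}^p$.
\STATE $M_+$ computes $\Sigma_P=\E_P\,xx^\top$ and $A=G\Sigma_PG^\top+(p/\kappa)I$.
\FOR{$R$ phases}
\STATE $M_-$ computes $B=\E_Q[\mathbf 1_U(x)\,Gx(Gx)^\top]$.
\STATE For $\Theta(\log p)$ fresh standard Gaussian vectors $g$, compute and publish $v=(A^{-1}B)^qA^{-1/2}g$ by passing a vector back and forth. Let $\hat\rho(x)$ be the average of $\langle v,Gx\rangle^2$.
\STATE $M_+$ publishes $b=\lceil(R/\xi)\,\E_P\hat\rho\rceil$. Remove from $U$ all $x$ with $\hat\rho(x)>b$.
\ENDFOR
\STATE $M_-$ sends $Q(U)$, $G\mu$ and $G'\mu$, where $\mu=\E_Q[\mathbf 1_U(x)\,x]$.
\STATE $M_+$ computes $\nu=\Sigma_PG^\top A^{-1}G\mu$ and $\hat\mu=\nu+G'^\top(G'\mu-G'\nu)$.
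\STATE $M_+$ publishes a $j$ minimizing $\max\{P(x_j=-1),\ (Q(U)+\hat\mu_j)/2\}$.
\STATE \textbf{Output:} $h(x)=+1$ if $x\in U$ and $x_j=+1$, and $h(x)=-1$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Fix $\epsilon,\delta>0$ and $\lambda<1/2$. For a suitable constant $\xi$ and all large $p$, Algorithm~\ref{alg} uses $O(\sqrt p\log^8p)$ bits. For every target in $\mathcal V_p$, with probability at least $1-\delta$, its output has error at most $\lambda/(1-\lambda)+\epsilon$ on each of $D^+$ and $D^-$.
\end{theorem}

In particular, fix $0<\lambda<1/3$ and an error strictly between $\lambda/(1-\lambda)$ and $1/2$. For $p\le m\le p^{O(1)}$, robust prediction and robust learning of $\mathcal V_p$ both have communication complexity $p^{1/2\pm o(1)}$.

\section{Online Robust Prediction}
Consider a stream that lists the positive examples and then the negative ones. Two machines can simulate $t$ passes with $S$ bits of memory by exchanging $(2t-1)S$ bits. Theorem~\ref{thm:main} therefore gives a space bound that does not charge for storing a hypothesis.

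\begin{corollary}[Space Lower Bound for $t$-Pass Prediction]
Fix $\gamma,\lambda>0$. Let $\mathcal H$ have dual VC-dimension at least $p$. A $t$-pass predictor with advantage $\gamma$ on arbitrarily ordered streams of length $p^{O(1)}$ needs $p^{1/2-o(1)}/t$ bits of memory, even if it knows the test point in advance.
\end{corollary}

\section{Conclusions}
Outliers can raise the communication cost of learning from zero to the square root of the dimension, and a single prediction already incurs this cost. Three questions remain open. Our upper bound matches the dependence on $\lambda$ only for $\lambda=p^{-o(1)}$. We do not know the exact trade-off for subexponential sample sizes. Finally, classes richer than $\mathcal V_p$ may need more communication than our lower bound shows.

\appendix
\section{Proofs of the Lower Bounds}
\subsection{Tools}
We use the following standard facts.
\begin{enumerate}
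\item[(T1)] A distribution with relative entropy $K$ from a standard Gaussian has a mean of squared norm at most $2K$. Relative entropy from a product measure is superadditive over disjoint blocks of variables.
\item[(T2)] If $\Psi$ is convex and $\nabla\Psi$ is $\Gamma$-Lipschitz, then
$|\nabla\Psi(a)-\nabla\Psi(b)|^2\le2\Gamma\big(\Psi(a)-\Psi(b)-\langle\nabla\Psi(b),a-b\rangle\big)$.
\item[(T3)] Under $\mathcal N(0,\sigma^2)$, $\operatorname{Var}f\le\sigma^2\E(f')^2$.
\item[(T4)] Let $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Then $\mathrm{TV}\le\sqrt2H$. Distributions of the form $\Pi_{ab}(\tau)=f_\tau(a)g_\tau(b)$, with $f,g\ge0$, satisfy \cite{bjks}
\[
\max\{H^2(\Pi_{ab},\Pi_{aa}),\,H^2(\Pi_{ab},\Pi_{bb})\}\le2H^2(\Pi_{aa},\Pi_{bb}).
\]
\item[(T5)] In a product $\bigotimes_{j\le p}\mu_j$, replace one uniformly random factor $\mu_j$ by $\nu_j$, where $d\nu_j/d\mu_j\le\Gamma$. The resulting mixture has $\chi^2$-divergence $p^{-2}\sum_j\chi^2(\nu_j\|\mu_j)\le\Gamma/p$ from the product. So the total variation distance is at most $\frac12\sqrt{\Gamma/p}$.
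\item[(T6)] A polynomial of degree $h$ bounded by $b$ in absolute value on $[0,s_0]$ has derivative at most $2h^2b/s_0$ in absolute value there (the Markov brothers' inequality).
\end{enumerate}

\subsection{The Hard Distribution}
Let $\eta=\gamma/20$. Take integers $r\ge2$ and $L\ge1$ with $r^L\ge m^2/\eta$, and put
\[
\alpha=\eta/L,\qquad\beta=\lambda\eta/4,\qquad\sigma^2=2(L+1)\ln(1/\beta),\qquad\mathsf g=\mathcal N(0,\sigma^2).
\]
Take the complete $r$-ary tree of depth $L$. Each non-root node $v$ carries two standard Gaussian vectors $\theta_v^+,\theta_v^-\in\mathbb R^p$. Independently for each $v$, with probability $1-\alpha$ the node is \emph{shared} and the two vectors are equal. Otherwise they are independent. Below each leaf $\ell$ we attach one \emph{pendant} node, which is never shared. Its vectors are also written $z_\ell^\pm$.

Given root vectors $u^+,u^-$, the \emph{positions} on side $b\in\{+,-\}$ are
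\[
a_\ell^b=u^b+\sum_{v\preceq\ell}\theta_v^b+z_\ell^b ,
\]
where the sum is over the $L$ non-root nodes on the path to $\ell$. For $a\in\mathbb R^p$, let $\Read(a)$ be the sign vector of $a$ with each bit flipped independently with probability $\beta$.

Each training example of $M_b$ is $\Read(a_\ell^b)$ for a fresh uniform leaf $\ell$. The test point with label $y$ is
\[
x=\Read\Big(u^y+\sum_{v\preceq\ell^*}\theta_v^y+z^*\Big),
\]
where $\ell^*$ is a fresh uniform leaf and $z^*$ is a fresh standard Gaussian vector. We consider two experiments.
\begin{itemize}
\item In $\Null_y$, the roots are $u^+=u^-\sim\mathsf g^{\otimes p}$.
\item $\Plant_y$ is the same except in one uniformly random coordinate $j$. There $u_j^+$ and $u_j^-$ are independent draws from $\mathsf g$, conditioned on $u_j^+>\sigma$ and $u_j^-<-\sigma$. Each conditioned law has density at most $7$ with respect to $\mathsf g$.
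\end{itemize}

\begin{lemma}\label{lem:gap}
If a protocol for $\mathcal V_p$ has advantage $\gamma$, then for some fixing of its coins and some $y$, its probabilities of announcing $+1$ in $\Plant_y$ and $\Null_y$ differ by at least $16\eta$.
\end{lemma}
\begin{proof}
In the planted experiment, condition on $j$, the roots and all non-pendant vectors. Let $P^b$ be the conditional law of a test point with label $b$. Since $\Pr[\mathcal N(0,L+1)>\sigma]\le\beta$, we have $\E\,P^b(x_j\ne b)\le2\beta$. So, except with probability $4\beta/\lambda=\eta$, both $P^+(x_j=-1)$ and $P^-(x_j=+1)$ are at most $\lambda$.

In that case let $D^b=P^b(\cdot\mid x_j=b)$. Then $P^b\ge(1-\lambda)D^b$, so $P^b=(1-\lambda)D^b+\lambda N^b$ for a distribution $N^b$. Independent draws from $P^b$ are therefore legal oracle answers for the target $x_j$.

Drawing the test point from $P^y$ instead of $D^y$ adds at most $2\beta\le\eta$ to the average error. The training examples can be coupled with independent draws from $P^\pm$ unless some machine picks a leaf twice, which has probability at most $m^2/r^L\le\eta$. The error in the planted experiment is thus at most $1/2-\gamma+3\eta$. Fix coins for which this still holds. The probabilities of announcing $+1$ in $\Plant_+$ and $\Plant_-$ then differ by at least $2\gamma-6\eta=34\eta$.

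The experiments $\Null_+$ and $\Null_-$ give identical inputs whenever the whole path to $\ell^*$ is shared. This fails with probability at most $\alpha L=\eta$. The triangle inequality completes the proof.
\end{proof}

Fix these coins and this $y$, and append the announcement to the transcript. For each $x$ there are at most $2^{C+1}$ transcripts $\tau$. Each corresponds to a rectangle of pairs of samples.

Let $\mathcal P$ consist of $\ell^*$, $z^*$ and the vectors $\theta_v^\pm$ with $v\preceq\ell^*$. Let $V$ be the set of non-pendant nodes off the path from the root to $\ell^*$, and let $\mathcal S\subseteq V$ be the set of shared ones. The set $\mathcal S$ and the off-path vectors are independent of $(\mathcal P,u^+,u^-,x)$ once $V$ is given.

Given $\mathcal P$ and $x$, let $F_\tau\in[0,1]$ be the probability that the sample of $M_+$ lies on its side of the rectangle $\tau$, as a function of the positions $(a_\ell^+)_\ell$. Define $G_\tau$ likewise for $M_-$. We discard empty rectangles, so these functions are positive. Conditioned also on the roots, $\mathcal S$ and $\theta_{\mathcal S}$, the two samples are independent. The transcript therefore has law
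\begin{equation}\label{eq:rect}
\tau\mapsto f_\tau(u^+)\,g_\tau(u^-),\qquad f_\tau=\E[F_\tau\mid\theta_{\mathcal S}],\quad g_\tau=\E[G_\tau\mid\theta_{\mathcal S}].
\end{equation}

\subsection{A Moment Bound for the Score}
The main lemma concerns one side only, so we drop the superscripts. Its dependence on the number $r^L$ of leaves enters only through $r$, the depth and a logarithm.

\begin{lemma}\label{lem:score}
Fix $\mathcal P$ and the root vector $u$. Let $F$ be a measurable function of the positions with values in $(0,1]$, and let $f_T=\E[F\mid\theta_T]$ for $T\subseteq V$. For every integer $k\ge2$,
\[
\Big(\E\big[f_{\mathcal S}\,|\nabla_u\ln f_{\mathcal S}|^k\big]\Big)^{2/k}\ \le\ X_k:=c_0\,k^2\,r\,(4/\alpha)^{2L+2}\ln(kpr^L),
\]
where $c_0\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
In this proof a \emph{node} is a member of $V$ or a pendant. Write $\EF[\,\cdot\,]=\E[F\,\cdot\,]$, and let $\E_F$ denote expectation under the probability measure with density $F/\E F$. Under this measure $\mathcal S$ is still independent of the vectors.

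Let $Z_v$ be the sum of the pendant vectors at or below $v$, and let $Z$ be the sum of all pendant vectors. Shifting $u$ has the same effect as shifting every pendant, so
\[
\zeta(T):=\nabla_u\ln f_T=\E_F[Z\mid\theta_T].
\]
For a node $v\notin T$ put $\bar\theta_v(T)=\E_F[\theta_v\mid\theta_T]$.

\emph{Step 1: Gaussian estimates.}
For $v\notin T$, the centered Gaussian vector $\theta_v-Z_v$ is uncorrelated with $\theta_T$ and with every position. It is therefore independent of them. Hence, for a vector function $\chi$ of $\theta_T$ with finite second moment under $\E_F$,
\begin{equation}\label{eq:stein}
\EF\langle\chi,Z_v\rangle=\EF\langle\chi,\theta_v\rangle=\EF\langle\chi,\bar\theta_v(T)\rangle.
\end{equation}
Given $\theta_T$, the other vectors have density $F/f_T\le1/f_T$ under $\E_F$. Their relative entropy from the standard Gaussian is thus at most $\ln(1/f_T)$. By (T1),
\begin{equation}\label{eq:one}
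\sum_{v\notin T}|\bar\theta_v(T)|^2\le2\ln(1/f_T).
\end{equation}
We also have
\begin{equation}\label{eq:two}
\sum_{a\in V\setminus T}\ \sum_{\substack{v\notin T\\ v\text{ child of }a}}\E_F\big[|\bar\theta_v(T\cup a)|^2\bigm|\theta_T\big]\le4\ln(1/f_T).
\end{equation}
Indeed, by (T1) and the chain rule, the inner sum is at most twice the relative entropy of the block formed by $a$ and its children outside $T$. These blocks are disjoint over all $a$ of even depth, and also over all $a$ of odd depth.

\emph{Step 2: choosing a sharing rate.}
Let $\Phi(\alpha')=\EF|\zeta(\mathcal S)|^k$ when $\mathcal S$ omits each member of $V$ independently with probability $\alpha'$. We must bound $\Phi(\alpha)$. The function $\Phi$ is a polynomial. By Jensen's inequality it is nonincreasing on $[0,1]$, and
\[
\Phi(0)\le\E|Z|^k\le(kpr^L)^{k/2}.
\]
We may assume $\Phi(\alpha)\ge1$. The mean value theorem for $\ln\Phi$ then gives $\alpha'\in[\alpha/2,\alpha]$ with
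\[
-\Phi'(\alpha')\le\Lambda\,\Phi(\alpha'),\qquad\Lambda=(k/\alpha)\ln(kpr^L).
\]
From now on $\mathcal S$ has this rate. We write $\Phi=\Phi(\alpha')$, which is at least $\Phi(\alpha)$.

Define
\[
w(T)=|\zeta(T)|^{k-2},\qquad\varphi(T)=w(T)\zeta(T),\qquad\Delta_a\varphi(T)=\varphi(T)-\varphi(T\setminus a),
\]
and consider the Bregman divergences
\[
B_a=|\zeta(\mathcal S)|^k-|\zeta(\mathcal S\setminus a)|^k-k\langle\varphi(\mathcal S\setminus a),\,\zeta(\mathcal S)-\zeta(\mathcal S\setminus a)\rangle\ \ge0.
\]
The inner product has mean zero by the tower property. Differentiating the product law of $\mathcal S$ thus gives
\begin{equation}\label{eq:russo}
\sum_{a\in V}\EF B_a=-(1-\alpha')\Phi'(\alpha')\le\Lambda\Phi.
\end{equation}
On a ball of radius $\varrho$ about the origin, $|\cdot|^k$ has a $k(k-1)\varrho^{k-2}$-Lipschitz gradient. Extending it linearly in the radius outside the ball preserves convexity and this constant. Taking $\varrho=\max\{|\zeta(\mathcal S)|,|\zeta(\mathcal S\setminus a)|\}$ in (T2) gives
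\begin{equation}\label{eq:coco}
|\Delta_a\varphi(\mathcal S)|^2\le2\big(w(\mathcal S)+w(\mathcal S\setminus a)\big)B_a.
\end{equation}

\emph{Step 3: expanding down the tree.}
Call a node a \emph{top} node if its parent is on the path to $\ell^*$. There are at most $rL$ top nodes, and their vectors $Z_v$ sum to $Z$. Let $A(v)$ be the set of proper ancestors of $v$ in $V$. The operators $\Delta_a$ commute, and we put $\varphi_v=\big(\prod_{a\in A(v)}\Delta_a\big)\varphi$.

Split $\varphi_v(\mathcal S)=\varphi_v(\mathcal S\setminus v)+\Delta_v\varphi_v(\mathcal S)$, where the second term is zero for a pendant. By \eqref{eq:stein},
\[
\EF\langle\varphi_v(\mathcal S),Z_v\rangle=\EF\langle\varphi_v(\mathcal S\setminus v),\theta_v\rangle+\sum_{v'\text{ child of }v}\EF\langle\varphi_{v'}(\mathcal S),Z_{v'}\rangle.
\]
Iterating from the top nodes yields
\[
\Phi=\EF\langle\varphi(\mathcal S),Z\rangle=\sum_v\EF\langle\varphi_v(\mathcal S\setminus v),\theta_v\rangle.
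\]
If $v$ has parent $a\in V$, then
\[
\varphi_v(\mathcal S\setminus v)=\sum_{A'\subseteq A(a)}(-1)^{|A'|}\Delta_a\varphi(T_{A'}),\qquad T_{A'}=\mathcal S\setminus(A'\cup v).
\]
There are at most $2^L$ terms. In the inner product with each one we may replace $\theta_v$ by $\bar\theta_v(T_{A'})$. The law of $T_{A'}$ is that of $\mathcal S$ conditioned to avoid $A'\cup v$, an event of probability at least $(\alpha/2)^L$. Top nodes are handled in the same way, with a single term. Therefore
\begin{equation}\label{eq:expand}
\Phi\le(4/\alpha)^L\,\EF\Big[\sum_{\substack{v\notin\mathcal S\\ v\text{ top}}}|\bar\theta_v(\mathcal S)|\,|\varphi(\mathcal S)|+\sum_{a\in\mathcal S}\sum_{\substack{v\notin\mathcal S\\ v\text{ child of }a}}|\bar\theta_v(\mathcal S)|\,|\Delta_a\varphi(\mathcal S)|\Big].
\end{equation}

\emph{Step 4: closing the inequality.}
Let $\Xi=\EF[w(\mathcal S)\ln(1/f_{\mathcal S})]$. Since $|\varphi|^2=w|\zeta|^k$, Cauchy--Schwarz and \eqref{eq:one} bound the mean of the first sum in \eqref{eq:expand} by $(2rL\Phi\Xi)^{1/2}$. By \eqref{eq:coco} and \eqref{eq:russo}, the mean of the second sum is at most
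\[
(2r\Lambda\Phi)^{1/2}\Big(\EF\sum_{a\in\mathcal S}\sum_{\substack{v\notin\mathcal S\\ v\text{ child of }a}}|\bar\theta_v(\mathcal S)|^2\big(w(\mathcal S)+w(\mathcal S\setminus a)\big)\Big)^{1/2}.
\]
The terms with $w(\mathcal S)$ contribute at most $2\Xi$, by \eqref{eq:one}. In the other terms substitute $T=\mathcal S\setminus a$. We have $\Pr[\mathcal S=T\cup a]\le(2/\alpha)\Pr[\mathcal S=T]$, so by \eqref{eq:two} they contribute at most $8\Xi/\alpha$. As $L\le\Lambda$, we obtain
\[
\Phi^2=O\big((4/\alpha)^{2L}\,r\Lambda\Phi\,\Xi/\alpha\big).
\]
Finally, $f\ln^{k/2}(1/f)\le k^{k/2}$ on $(0,1]$, so H\"older's inequality gives $\Xi\le k\,\Phi^{1-2/k}$. Hence $\Phi^{2/k}=O\big((4/\alpha)^{2L}rk\Lambda/\alpha\big)$, which is the claim.
\end{proof}

\subsection{Proof of the Communication Lower Bound, Theorem~\ref{thm:main}}
\begin{proof}
We may assume $C\le p$ and $\lambda\ge1/p$. Let $k=C+2$ and $X=X_k$. Fix $\mathcal P$, $x$ and a common root $u$, and put $q_\tau(u)=f_\tau(u)g_\tau(u)$. We have $\sum_\tau q_\tau=1$ and $g_\tau\le1$. Jensen's inequality and Lemma~\ref{lem:score} give
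\[
\sum_\tau\E\big[q_\tau|\nabla\ln f_\tau|^2\big]\le\Big(\sum_\tau\E\big[f_\tau|\nabla\ln f_\tau|^k\big]\Big)^{2/k}\le4X,
\]
where $\E$ is over $\mathcal S$ and $\theta_{\mathcal S}$. The same bound holds for $g_\tau$. Define $I_j(\mathcal P,x,u)=\sum_\tau\E(\partial_j\sqrt{q_\tau})^2$. Then
\begin{equation}\label{eq:fisher}
\sum_jI_j(\mathcal P,x,u)\le4X\qquad\text{for all }\mathcal P,x,u.
\end{equation}

Define an intermediate experiment from $\Plant_y$ by overwriting $u_j^{-y}$ with $u_j^y$. This does not affect the test point. By (T5), the intermediate experiment is within total variation $2/\sqrt p$ of $\Null_y$.

To compare it with $\Plant_y$, fix $j,\mathcal P,x,\mathcal S,\theta_{\mathcal S}$ and the root coordinates other than $j$. Let $\Pi_{ab}$ be the law \eqref{eq:rect} with $u_j^+=a$ and $u_j^-=b$. By (T3),
\[
\E_{a,b\sim\mathsf g}H^2(\Pi_{aa},\Pi_{bb})=\sum_\tau\operatorname{Var}_{u_j\sim\mathsf g}\sqrt{q_\tau}\le\sigma^2\,\E_{u_j\sim\mathsf g}\sum_\tau(\partial_j\sqrt{q_\tau})^2.
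\]
The planted pair $(a,b)$ has density at most $49$ with respect to $\mathsf g\otimes\mathsf g$. We bound the average over $x_j$ by the sum over its two values. In $\Null_y$ each of these values has conditional probability at least $\beta$. The remaining fixed variables have the same law in both experiments. By (T4) and \eqref{eq:fisher}, the mean squared Hellinger distance between the conditional transcript laws in the planted and intermediate experiments is at most
\[
\frac{2\cdot49\,\sigma^2}{\beta}\cdot\frac1p\sum_j\E_{\Null_y}I_j\le\frac{392\,\sigma^2X}{\beta p}.
\]
Lemma~\ref{lem:gap} now gives
\[
16\eta\le28\sigma\sqrt{X/(\beta p)}+2/\sqrt p\le30\sigma\sqrt{X/(\beta p)}.
\]
Substituting $X$ and $\beta$, we obtain
\[
(C+2)^2=\Omega\Big(\frac{\eta^3\lambda p}{r\,(4L/\eta)^{2L+2}\,\sigma^2\ln(kpr^L)}\Big).
\]
Choose $L=\big\lceil\sqrt{\ln(mp)/\ln\ln(mp)}\,\big\rceil$ and $r=\lceil(m^2/\eta)^{1/L}\rceil$. The denominator is then $\exp\big(O_\gamma(\sqrt{\ln(mp)\ln\ln(mp)})\big)$.
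\end{proof}

\subsection{Proof of the Trade-off, Theorem~\ref{thm:exp}}
Take $r=2$ and $L=\lceil\log_2(m^2/\eta)\rceil$, and set
\[
W=2^{C+1},\qquad h=\lceil\log_2(W/\eta)\rceil,\qquad D=\lceil h/\alpha\rceil,\qquad N=\lceil15D^2\sigma^2/\beta\rceil.
\]
Note that $N\ge D\ge\max\{h,L+2\}$.

For an unplanted coordinate $i$, let $\pi_i$ be the law of $u_i^y$ given $\mathcal P$ and $x_i$. Its density with respect to $\mathsf g$ is proportional to a function with values in $\{\beta,1-\beta\}$. So the density is at least $\beta$, and so is the ratio of its infimum to its supremum.

Define $\Null_y(s)$ and $\Plant_y(s)$ as follows. After $x$ is drawn, and before the training examples are drawn, each unplanted $u_i^{-y}$ is independently redrawn from $\pi_i$ with probability $s$.

\begin{lemma}\label{lem:poly}
In either experiment, the probabilities of announcing $+1$ at $s=0$ and at $s=s^*:=\eta/(22hN)$ differ by at most $7\eta$.
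\end{lemma}
\begin{proof}
Condition on $\mathcal P$ and $x$, and in the planted case also on $j$ and $u_j^\pm$. The law of these variables does not depend on $s$. Let $\psi(s)\in[0,1]$ be the conditional probability of announcing $+1$.

Average $F_\tau$ and $G_\tau$ over the pendants. Take their orthogonal (Efron--Stein) decompositions \cite[Chapter 8]{od} in the independent variables $u_i\sim\pi_i$ and $\theta_v$, $v\in V$. The components are indexed by a set $I$ of unplanted coordinates and a set $S\subseteq V$. Summing over transcripts that announce $+1$,
\[
\psi(s)=\sum_\tau\sum_{I,S}(1-s)^{|I|}(1-\alpha)^{|S|}\langle F_\tau^{I,S},G_\tau^{I,S}\rangle=:\sum_nc_n(1-s)^n .
\]
Cauchy--Schwarz gives $\sum_n|c_n|\le W$.

We first show that $\sum_{n>N}|c_n|\le2\eta$. The terms with $|S|>D$ contribute at most $We^{-h}\le\eta$.

For $|S|\le D$, call the component of the root in the union of $S$ and the path to $\ell^*$ the \emph{cluster} of $S$. It has fewer than $2D$ nodes. By the Catalan bound there are at most $16^D$ possible clusters. Fix one. Let $K$ be the set of nodes outside it, pendants included, whose parent is inside it. Then $|K|\le2D$, and $K$ is disjoint from every $S$ with this cluster. Every path from the root to a pendant meets $K$ exactly once.

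Write each $\theta_v$, $v\in K$, as the average $\vartheta\sim\mathcal N(0,I/|K|)$ of these vectors plus a deviation independent of $\vartheta$. With all else fixed, $F_\tau$ is a function of $u+\vartheta$. Averaging over $\vartheta$ applies, in each unplanted coordinate, the operator of conditional expectation from functions of $u_i+\vartheta_i$ to functions of $u_i$. This operator preserves constants and means. Its norm $\varrho_i$ on mean-zero functions is the maximal correlation of the two variables, so
\[
1-\varrho_i^2=\inf_{\phi,\chi}\frac{\E(\phi(u_i)-\chi(u_i+\vartheta_i))^2}{\operatorname{Var}\phi(u_i)}.
\]
For $u_i\sim\mathsf g$ the variables are jointly Gaussian, and this equals $1/(1+\sigma^2|K|)$. Changing $\mathsf g$ to $\pi_i$ multiplies the numerator by at least the infimum of the density, and the denominator by at most its supremum. Hence $1-\varrho_i^2\ge\beta/(3D\sigma^2)$.

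After averaging over $\theta_K$, the part of $F_\tau$ with $|I|>N$ therefore has squared norm at most $\exp(-N\beta/(3D\sigma^2))\le e^{-5D}$. This averaging does not change the components whose set $S$ has the given cluster. Summing over clusters,
\[
\sum_{|S|\le D,\ |I|>N}\|F_\tau^{I,S}\|^2\le16^De^{-5D}\le4^{-h}.
\]
These terms contribute at most $W2^{-h}\le\eta$, which proves $\sum_{n>N}|c_n|\le2\eta$.

The coefficient of $s^i$ in $\sum_{n\le N}c_n(1-s)^n$ is at most $W(eN/i)^i$ in absolute value. On $[0,s_0]$ with $s_0=h/(2eN)$, the terms with $i>h$ sum to at most $W2^{-h}\le\eta$. So on this interval $\psi$ is within $3\eta$ of a polynomial of degree $h$, which is bounded by $2$. By (T6) its derivative is at most $4h^2/s_0\le22hN$ in absolute value. Since $s^*\le s_0$, we get $|\psi(s^*)-\psi(0)|\le6\eta+22hNs^*=7\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Given $\mathcal P$, the triples $(u_i^+,u_i^-,x_i)$ are independent in $\Null_y(s^*)$. Let $\omega_i$ be the law of such a triple when $u_i^+$ and $u_i^-$ are independent draws from $\mathsf g$. The unplanted law is at least $s^*\beta\,\omega_i$, and the planted law is at most $49\,\omega_i$. By (T5), $\Plant_y(s^*)$ and $\Null_y(s^*)$ are within total variation $\frac72(\beta s^*p)^{-1/2}$.

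By Lemmas~\ref{lem:gap} and~\ref{lem:poly}, this distance is at least $16\eta-14\eta=2\eta$. Hence
\[
p=O\big(hN/(\beta\eta^3)\big)=O_{\gamma,\lambda}(h^3L^3).
\]
Finally, $h=O_\gamma(C+1)$ and $L=O_\gamma(\log(2m))$.
\end{proof}

\section{Proof on the Sketched Filtering Algorithm, Theorem~\ref{thm:upper}}
\begin{proof}
Constants may depend on $\epsilon$ and $\delta$. We take $p$ large, so that $\kappa\le p$. Each of the five probabilistic estimates below holds with probability at least $1-\delta/5$.

\emph{Precision and cost.}
In a given phase let
\[
\Omega=A^{-1/2}BA^{-1/2},\qquad\rho(x)=|\Omega^qA^{-1/2}Gx|^2.
\]
With exact arithmetic, $\langle v,Gx\rangle\sim\mathcal N(0,\rho(x))$. We have $\|A^{-1}\|\le1$ and $\|B\|\le\max_x|Gx|^2\le p^2$. So the $q$ multiplications magnify rounding errors by at most $p^{2q}$, and $O(\log^2p)$ bits per entry suffice. By $\chi^2$ concentration and a union bound, in all phases and at all sample points,
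\[
\rho(x)/2-1\le\hat\rho(x)\le2\rho(x)+1.
\]
The phases cost $O(R\cdot\log p\cdot q\kappa\log^2p)=O(\sqrt p\log^8p)$ bits. The final sketches are scaled integer vectors and are sent exactly, with $O(\kappa\log p)$ bits.

\emph{The filter.}
By Markov's inequality each phase removes $P$-mass at most $\xi/R$. So $P(U)\ge1-\xi$ at the end.

Let $n=2q+1$, $\|\Omega\|_n=(\tr\Omega^n)^{1/n}$ and $\Gamma=40R/\xi$. Suppose $\|\Omega\|_n>\Gamma$ at the start of a phase, so that $\tr\Omega^{2q}\ge1$. Since $G\Sigma_PG^\top\preceq A$, we have $\E_P\rho\le\tr\Omega^{2q}$. Every surviving sample point therefore satisfies
\[
\rho(x)\le2(b+1)\le10(R/\xi)\tr\Omega^{2q}.
\]
Let $\Omega'\preceq\Omega$ be the matrix after the phase. For a unit eigenvector $e$ of $\Omega'$, Jensen's inequality gives $e^\top\Omega^{2q}e\ge(e^\top\Omega'e)^{2q}$. Using also $\kappa^{1/n}\le2$,
\[
\tr\Omega'^{\,n}\le\tr(\Omega^{2q}\Omega')\le10(R/\xi)\tr\Omega^{n-1}\le20(R/\xi)\|\Omega\|_n^{n-1}\le\tfrac12\tr\Omega^n.
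\]
Initially $\tr\Omega^n\le p^{2n}\le2^R$, and this quantity never increases. So for the final $U$ we have $B\preceq\Gamma A$.

\emph{Recovering the mean.}
By Cauchy--Schwarz, $(G\mu)(G\mu)^\top\preceq B\preceq\Gamma A$. Hence $\omega=A^{-1}G\mu$ satisfies
\[
|\Sigma_P^{1/2}G^\top\omega|^2+(p/\kappa)|\omega|^2=\omega^\top A\omega\le\Gamma.
\]
Since $G(\mu-\nu)=(p/\kappa)\omega$, we get $|G(\mu-\nu)|^2\le\Gamma p/\kappa$.

Let $\Sigma_Q=\E_Q\,xx^\top$ and $\mathcal E=\{v:vv^\top\preceq\Sigma_P+\Sigma_Q\}$. This ellipsoid does not depend on $G$. It contains $\mu$ and $\nu/\sqrt\Gamma$. The matrix deviation inequality \cite[Theorem 9.1.1]{vershynin} states that
\[
\E\sup_{v\in\mathcal E}\big||Gv|-|v|\big|=O(\kappa^{-1/2})\cdot\E_{g\sim\mathcal N(0,I)}\sup_{v\in\mathcal E}|\langle g,v\rangle|.
\]
The last expectation is at most $\sqrt{\tr(\Sigma_P+\Sigma_Q)}=\sqrt{2p}$. By Markov's inequality, $|\mu-\nu|^2=O(\Gamma p/\kappa)$.

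The matrix $G'$ is independent of $\mu-\nu$. Each coordinate of $\hat\mu-\mu=(G'^\top G'-I)(\mu-\nu)$ is a Rademacher sum of variance at most $|\mu-\nu|^2/\kappa$. Hoeffding's inequality gives
\[
\|\hat\mu-\mu\|_\infty^2=O(\Gamma p\log p/\kappa^2)=O(1/\log p)\le\xi^2.
\]

\emph{The error.}
By Hoeffding's inequality, at most a $\lambda+\xi$ fraction of each sample is corrupted. The target variable errs only on corrupted examples. Also $Q(x\in U,\,x_j=1)=(Q(U)+\mu_j)/2$ for every $j$. So the chosen $j$ has
\[
P(x_j=-1)\le\lambda+2\xi,\qquad Q(x\in U,\,x_j=1)\le\lambda+2\xi.
\]
Thus $h$ errs on at most a $\lambda+3\xi$ fraction of each sample, and on at most a $(\lambda+3\xi)/(1-\lambda-\xi)$ fraction of its clean part.

The clean examples are independent draws from $D^\pm$. Given $G$, the hypothesis $h$ is determined by a transcript of $o(m)$ bits. Hoeffding's inequality and a union bound over transcripts show that both true errors are at most $\lambda/(1-\lambda)+O(\xi)$. Take $\xi$ to be a small multiple of $\epsilon$.
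\end{proof}

\end{document}
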